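# Tight Convergence Rates and Exponentially Delayed Robustness under On-Manifold Inseparability

Claude

*Autonomous unpublished manuscript*

## Abstract

Haldar, Xing, Song and Lin attribute adversarial vulnerability to the slow learning of small off-manifold features when the classes overlap in the large on-manifold ones. Their proofs bound the training time from above, for iterates confined to a compact set. We remove this restriction and prove matching upper and lower bounds. Let $\kappa$ be the squared ratio of the on-manifold standard deviation to the off-manifold margin, and let $L^\circ$ be the best loss of an on-manifold linear classifier. Outside a vanishing window around $L^\circ$, reaching loss $\delta<L^\circ$ takes $\Theta(\kappa(1/\delta-1/L^\circ))$ iterations. This holds for a general class of distributions and for linear networks of any depth. A lower bound linear in $\kappa$ also holds for ReLU networks. We then prove that the delay causes vulnerability. With $d$ on-manifold features, robust accuracy can stay near zero for $e^{\Theta(d)}$ iterations, although the clean error is exponentially small and the maximum margin classifier is perfectly robust. We compute the exponent exactly and show that no constant step size improves it.

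## 1 Introduction

A classifier can be almost perfect on clean inputs and still fail under small perturbations (Szegedy et al., 2013). One explanation is that the data lie near a manifold and that training handles the directions normal to it poorly.

Haldar et al. (2024) give this explanation a dynamical form. In their model, the on-manifold features have large variance $\sigma_\parallel^2$ and overlap between the classes. The off-manifold features have small variance $\sigma_\perp^2$ and separate the classes. Their main results, Theorems 4.2 and 4.3, concern logistic regression and an orthogonalized two-layer linear network. They give an iteration count of $(\sigma_\parallel/\sigma_\perp)^2\log(1/\delta)$ for the off-manifold parameter, and for the loss below a threshold set by the overlap.

Three questions remain. First, the count is written with $\Omega$ but derived from a contraction inequality, so it is a sufficient number of steps and does not show that training is slow. Second, the contraction holds on a compact set, with constants depending on that set and on $\sigma_\perp$, whereas gradient descent (GD) on separable data leaves every compact set. Third, no theorem there connects convergence to robust accuracy. We address all three.

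**Example 1.** Let $yx_\parallel$ be uniform on $[-k,l-k]^d$, with coordinate mean $\mu=l/2-k>0$, and let $x_\perp=y\gamma$ be a scalar. Consider $\ell_\infty$ attacks of size $\epsilon\in(\mu,\gamma)$. The maximum margin classifier uses only $x_\perp$ and resists every such attack. Let $\lambda_*$ be the minimizer of $\ln\mathbb E e^{-\lambda yx_1}$, and let $-I$ be the minimum. We show that, as $d\to\infty$, the robust accuracy of GD started at zero jumps from $o(1)$ to $1-o(1)$ at iteration
$$\exp\Big(d\Big[I+\frac{\lambda_*(\epsilon-\mu)}{1-\epsilon/\gamma}\Big]+o(d)\Big).$$

Our two main results are as follows.

**Theorem 1.1 (Informal version of Theorems 4.2–4.4).** *The loss falls geometrically to $L^\circ$. Reaching $\delta<L^\circ$ then takes $\Theta(\kappa(1/\delta-1/L^\circ))$ iterations, and the off-manifold parameter has size $\Theta(\gamma^{-1}\ln(1+t/\kappa))$ at iteration $t$. ReLU networks also need $\Omega(\kappa)$ iterations to halve the best on-manifold loss.*

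**Theorem 1.2 (Informal version of Theorem 4.5 and Corollary 4.6).** *In high dimension, the robust accuracy of GD converges to an explicit function of $(\ln t)/d$. This function bounds the robust accuracy for every constant or non-increasing step size, however large.*

## 2 Related Works

**Vulnerability and the Manifold Hypothesis:** The closest work is Haldar et al. (2024), to whom the data model and the proposed mechanism are due. Our comparisons refer to its arXiv version. Melamed et al. (2023) and Rabinovich and Weiss (2026) derive vulnerability from random initial weights in directions that the data do not span. The vulnerability studied here arises from a zero initialization. The attack on many weakly predictive features comes from Tsipras et al. (2019). In their model robustness conflicts with accuracy, while here one classifier achieves both perfectly.

**Implicit Bias and Convergence Rates:** GD approaches the maximum margin direction logarithmically slowly (Soudry et al., 2018). Its loss is $O(\ln^2t/(\gamma^2t))$ (Ji and Telgarsky, 2018), so for plain GD and small $\delta$ our upper bound only removes logarithms. The matching lower bound and the behavior at the threshold are the main additions. Wu et al. (2023) split the parameter into separable and non-separable parts, and show that the latter converges to the minimizer of an exponential potential. We use this viewpoint, and our assumption (A1) is a population analogue of their margin offset. Their constants may be exponential in the sample size and step size. Nagarajan et al. (2021) show that the relative weight of one binary spurious feature decays like $1/\ln t$ under gradient flow. Theorem 4.5 gives a sharp high-dimensional form of this effect, uniformly over step sizes.

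**Large Steps and Delayed Robustness:** Large constant steps accelerate loss minimization (Wu et al., 2024; Crawshaw and Liu, 2026), as do growing steps (Nacson et al., 2019; Kale et al., 2026). We show that large constant steps cannot improve the robustness exponent. Humayun et al. (2024) report delayed robustness in deep networks, which van den Beemt et al. (2026) attribute to side effects of overtraining. Our results concern exact robust accuracy and involve no attack algorithm.

## 3 Problem Setup

### 3.1 Notation

Write $z=yx=(u,v)$, where $u=yx_\parallel\in\mathbb R^d$ and $v=yx_\perp\in\mathbb R^g$. Split the parameter in the same way, as $\theta=(\theta_\parallel,\theta_\perp)=(a,b)$. With $\ell(s)=\ln(1+e^{-s})$ and the sigmoid $\sigma$, put
$$L(\theta)=\mathbb E\,\ell(\theta\cdot z),\qquad G(\theta)=\mathbb E\,\sigma(-\theta\cdot z),\qquad Z(b)=\mathbb E\,e^{-b\cdot v}.$$
We abbreviate $L_t=L(\theta_t)$, $G_t=G(\theta_t)$ and $s_\pm=\max(\pm s,0)$.

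Let $\mathcal V$ be the convex hull of the support of $v$, and let $v_*$ be its point of least norm. Define
$$\gamma=\|v_*\|,\qquad R=\max_{w\in\mathcal V}\|w\|,\qquad h(b)=\min_{w\in\mathcal V}b\cdot w,\qquad \hat w=v_*/\gamma^2.$$
Since $w\cdot v_*\ge\gamma^2$ on $\mathcal V$, we have $h(\hat w)=1$. Also $h(b)\le\gamma\|b\|$.

### 3.2 Assumption on Data Distribution

Choose units in which $\sigma_\parallel=1$, and set $\kappa=(\sigma_\parallel/\gamma)^2=\gamma^{-2}$. For some $K\ge1$, assume:

- **(A1) On-manifold inseparability.** $\|u\|\le K$, and $\mathbb E[(w\cdot u)_-\mid v]\ge\|w\|/K$ for every $w$.
- **(A2) Off-manifold separability.** $\gamma>0$ and $R\le K\gamma$.
- **(A3) Boundary mass.** $\mathbb P(b\cdot v\le h(b)+sR\|b\|)\ge s^g/K$ for every $b$ and $s\in(0,1]$.

Independence of $u$ and $v$ is not assumed. In Theorems 4.1–4.4 and their proofs, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $K$ and $g$. They may change between occurrences.

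**The cube model.** In Haldar et al., $u$ is uniform on $[-k,l-k]^d$ and independent of $v$. We take $0<k<l/2$, which gives (A1). Each class has $x_\perp$ uniform on a cube of side $2\sqrt3\sigma_\perp$. Since the models have no bias term, separability means that a hyperplane through the origin separates these cubes, which gives (A2). To get (A3), shrink the relevant cube by the factor $s/2$ towards a minimizer of $b\cdot v$.

Here $K$ depends only on $d$, $g$, $k/l$, $R/\gamma$ and the class probabilities. If the off-manifold cubes shrink with their shape fixed, then $K$ stays fixed and $\kappa$ is proportional to $(\sigma_\parallel/\sigma_\perp)^2$. The case $\sigma_\perp=0$ is also allowed. The on-manifold cubes overlap on $[-k,k]^d$, so their overlapping coefficient is $\nu=(2k/l)^d$.

### 3.3 Models

We analyze any sequence satisfying
$$\|\theta_0\|\le K,\qquad \|\theta_{t+1}-\theta_t\|\le K\|\nabla L(\theta_t)\|,\qquad L_{t+1}\le L_t-K^{-1}\|\nabla L(\theta_t)\|^2.\tag{D}$$
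Such descent conditions are standard (Absil et al., 2005). Let $\beta=\frac14\|\mathbb Ezz^\top\|_{\rm op}$ be the smoothness constant of $L$, and fix $c_0\in(0,1]$.

#### 3.3.1 Logistic Regression

The update is
$$\theta_{t+1}=\theta_t-\eta_t\nabla L(\theta_t).\tag{1}$$
It satisfies (D) when $\eta_t\in[c_0/\beta,1/\beta]$.

#### 3.3.2 Linear Networks

Let $\theta^\top=W_N\cdots W_1$. One iteration takes a gradient step on each layer in turn, in any order. A step of size $\alpha$ on layer $j$ has *effective size*
$$\alpha\,\|W_N\cdots W_{j+1}\|^2\,\|W_{j-1}\cdots W_1\|_{\rm op}^2.$$
We require every effective size to be at most $1/\beta$, and that of the first layer to be at least $c_0/\beta$. No orthogonalization is needed. If $N=2$ and $W_1$ is orthogonalized before $W_2$ is updated, the lower bound may be placed on the second layer instead. This covers the scheme of Haldar et al.

By Lemma A.1, all these schemes satisfy (D), after enlarging $K$ in terms of $N$, $c_0$ and $\|\theta_0\|$.

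## 4 Main Results

### 4.1 Motivation

The on-manifold curvature is comparable to the current loss, and the off-manifold gradient has norm about $\gamma L$. Once $a$ is nearly optimal for the current $b$, a step therefore reduces the loss by about $\gamma^2L^2$. Thus $1/L$ grows by about $1/\kappa$ per step. The main work is to show that $a$ stays nearly optimal while $b$ diverges, uniformly in $\kappa$.

In high dimension, the on-manifold features alone make the gradient exponentially small. Their weights have $\ell_1$ norm of order $d$, so robustness requires $\|b\|$ of order $d$. That growth must come from exponentially small gradients.

### 4.2 Theorems

Let $a(b)=\arg\min_aL(a,b)$, $a^\circ=a(0)$ and $L^\circ=L(a^\circ,0)$. Theorems 4.1–4.3 assume (A1)–(A3), (D) and $\kappa\ge C$.

**Theorem 4.1 (Two-sided progressive bounds).** *For every $t\ge0$,*
$$\frac c\kappa\le\frac1{L_{t+1}}-\frac1{L_t}\le C\Big(\frac1\kappa+e^{-ct}\Big),\qquad \|a_t-a(b_t)\|\le C(\kappa^{-1/2}+e^{-ct}).$$

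**Theorem 4.2 (Parameter convergence).**

1. *For $t\ge C\sqrt\kappa$, we have $\|b_t\|\asymp\gamma^{-1}\ln(1+t/\kappa)$.*
2. *For every $t$, we have $\|a_t-a^\circ\|\le C(e^{-ct}+\kappa^{-1/2}+t/\kappa)$.*
3. *Suppose also that $u,v$ are independent and $\|\mathbb Eu\|\ge1/K$. Let $a^\infty=\arg\min_a\mathbb Ee^{-a\cdot u}$. Then $\|a^\infty-a^\circ\|\ge c$ and*
$$\|a_t-a^\infty\|\le C\Big(\kappa^{-1/2}+\frac{\ln^g(2+t/\kappa)}{1+t/\kappa}\Big).$$
*For $t\ge C$, the margin $\operatorname{ess\,inf}\theta_t\cdot z/\|\theta_t\|$ is at most $\gamma\big(1-c/\ln(2+t/\kappa)\big)$.*

The fast on-manifold convergence is thus convergence to a temporary value. The on-manifold parameter also needs $\Theta(\kappa)$ iterations to settle.

**Theorem 4.3 (Loss convergence).** *For every $t$, we have $L_t\asymp(1+t/\kappa)^{-1}$. Let $T(\delta)=\min\{t:L_t\le\delta\}$.*

- *If $\delta\ge L^\circ+C\kappa^{-1/2}$, then $T(\delta)\le C\ln\big(2+1/(\delta-L^\circ)\big)$.*
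- *If $0<\delta\le L^\circ-C\kappa^{-1/2}$, then*
$$T(\delta)\asymp\kappa\Big(\frac1\delta-\frac1{L^\circ}\Big).$$

**Effect of the margin.** The true dependence on small $\delta$ is $1/\delta$, so a count of order $\log(1/\delta)$ cannot hold without the compactness restriction. The time scale is also set by the off-manifold margin rather than the off-manifold variance. If $\sigma_\perp\to0$ with the class means fixed, $T(\delta)$ stays bounded.

The slow phase persists for nonlinear models. Let $f$ be a ReLU network without biases, with layers $W_1,\dots,W_N$. Write $|W_1|$ for the operator norm, and $|W_j|$ for the Frobenius norm when $j\ge2$. Let $H$ be the conditional entropy of $y$ given $x_\parallel$. In the balanced cube model, $H=\nu\ln2$.

**Theorem 4.4 (ReLU networks).** *Assume (A1), (A2), $\kappa\ge C$, and $\prod_i|W_i|\le K$ at initialization. At each step, update one layer $j$ by GD on $\mathbb E\ell(yf(x))$, with a step size $\alpha$ satisfying $\alpha\prod_{i\ne j}|W_i|^2\le K$. For every depth and all widths, reaching loss $\delta\le H/2$ takes at least $c\kappa\ln(H/\delta)$ steps.*

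We now turn to robustness, in a setting that contains the cube model and does not need large $\kappa$.

- **(B)** The coordinates $u_i$ are i.i.d. and independent of $v$. They have a log-concave density with support $[-k,l-k]$, where $k>0$, and mean $\mu>0$. The law of $v$ satisfies (A2) and (A3). The laws of $u_1$ and $v$ are fixed as $d\to\infty$.

Let $\Lambda(\lambda)=\ln\mathbb Ee^{-\lambda u_1}$, let $\lambda_*>0$ be its minimizer, and put $I=-\Lambda(\lambda_*)>0$. Run (1) from $\theta_0=0$ with positive steps, which may be adaptive and may depend on $d$. By symmetry, $\theta_t=(\lambda_t\mathbf 1_d,b_t)$. We consider two classes of steps:

- **(S1)** $\sup_t\eta_t\le e^{o(d)}(1+\eta_0)$.
- **(S2)** $\sup_t\eta_t=O(1)$ and $\inf_t(\eta_t+\eta_{t+1})\ge e^{-o(d)}$.

Class (S1) contains (S2) and every constant or non-increasing schedule, with no limit on its size. The orthogonalized two-layer scheme is also of the form (1), with $\eta_t$ its effective step sizes.

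**Theorem 4.5 (Parameters in high dimension).** *Assume (B). Fix $\tau>0$ and put $T=\lfloor e^{\tau d}\rfloor$.*

1. *Under (S1), for large $d$ and uniformly over $1\le t\le T$, we have $\lambda_t>0$ and*
$$\frac{b_t}{d\lambda_t}=\rho_t\hat w+o(1),\qquad 0\le\rho_t\le\frac{(\tau-I)_+}{\lambda_*}+o(1).$$
2. *Under (S2), if $\tau>I$, then $\lambda_T\to\lambda_*$ and $b_T/d\to(\tau-I)\hat w$.*

The $\ell_\infty$ robust accuracy is $\mathrm{Acc}_\epsilon(\theta)=\mathbb P(\theta\cdot z>\epsilon\|\theta\|_1)$. The maximum margin classifier $(0,\hat w)$ has robust accuracy one for all $\epsilon<\epsilon_*:=1/\|\hat w\|_1$.

**Corollary 4.6 (Time to robustness).** *In the setting of Theorem 4.5, fix $0\le\epsilon<\epsilon_*$.*

1. *Under (S1), the clean error is at most $e^{-Id+o(d)}$ for all $1\le t\le T$.*
2. *If $\epsilon>\mu$, put $\tau_\epsilon(v)=I+\lambda_*(\epsilon-\mu)/(\hat w\cdot v-\epsilon/\epsilon_*)$. Then*
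$$\max_{t\le T}\mathrm{Acc}_\epsilon(\theta_t)\le\mathbb P(\tau_\epsilon(v)\le\tau)+o(1)\quad\text{under (S1)},$$
$$\mathrm{Acc}_\epsilon(\theta_T)\ge\mathbb P(\tau_\epsilon(v)<\tau)-o(1)\quad\text{under (S2)}.$$
3. *The first time at which $\mathrm{Acc}_\epsilon=1$ is at least $e^{E_\epsilon d-o(d)}$ under (S1), and equals $e^{E_\epsilon d+o(d)}$ under (S2), where*
$$E_\epsilon=I+\frac{\lambda_*(k+\epsilon)}{1-\epsilon/\epsilon_*}.$$

**Effect of the overlap.** In the cube model, $\Lambda(\lambda)=\lambda k+\ln\frac{1-e^{-\lambda l}}{\lambda l}$. As $k/l\to0$, the equation $\Lambda'(\lambda_*)=0$ gives $\lambda_*k\to1$, and hence $E_0=\ln(l/k)+o(1)$. A very small overlap therefore makes perfect classification especially slow.

**Size of the threshold.** In the cube model $a^\circ$ is a positive multiple of $\mathbf 1_d$, so $\ln2\cdot\mathbb P(\sum_iu_i\le0)\le L^\circ\le e^{-Id}$. Cramér's theorem gives $L^\circ=e^{-Id+o(d)}$. Since $e^{-I}>l^{-1}\int_{-k}^ke^{-\lambda_*s}ds\ge2k/l$, the exact threshold for linear models is exponentially larger than $\nu\ln2$.

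## 5 Towards Second-Order Optimization

Haldar et al. suggest two remedies: separate step sizes for the two blocks, and Newton's method. Our results distinguish them.

**Separate step sizes.** Multiplying the off-manifold step by a fixed factor $\chi^2$ amounts to running GD on $(u,\chi v)$ in the coordinates $(a,b/\chi)$. The vector $\hat w$ for these data is $\hat w/\chi$. Theorem 4.5 and Corollary 4.6 are therefore unchanged in the original coordinates, and the exponential delay remains.

**Newton's method.** In Example 1, $(0,\hat w)\cdot z=1$ almost surely. The first Newton step from zero is therefore $2(\mathbb Ezz^\top)^{-1}\mathbb Ez=(0,2\hat w)$, which is perfectly robust. On this example, one Newton step achieves what takes exponentially many GD steps at every constant step size.

**Growing steps.** Some restriction like (S1) is necessary. In Example 1 with $d\mu k>\gamma^2$, a large enough $\eta_0$ makes the on-manifold gradient at $\theta_1$ a positive multiple of $\mathbf 1_d$. A tuned $\eta_1$ then gives $\lambda_2=0$, so $\theta_2$ is perfectly robust.

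## 6 Discussion and Conclusion

On-manifold inseparability causes two delays. Ill-conditioning stretches time by the factor $\kappa$. The accuracy of the on-manifold features causes a further delay, exponential in $d$, which neither a fixed rescaling nor a large constant step removes.

All our results concern the population loss. The constants in Theorems 4.1–4.3 are uniform in $\kappa$, $t$ and $\delta$, but depend on $d$ through $K$. The network results require bounded effective steps, as do those of Haldar et al. We do not prove a matching upper bound for ReLU networks, and Theorem 4.5 assumes a zero initialization.

## References

- Absil, Mahony, Andrews (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*
- van den Beemt, van Laarhoven, Loog (2026). Delayed robustness is not grokking. arXiv:2611.41174.
- Crawshaw, Liu (2026). Tight bounds for logistic regression with large stepsize gradient descent in low dimension. *COLT*.
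- Dembo, Zeitouni (1998). *Large Deviations Techniques and Applications*. Springer.
- Haldar, Xing, Song, Lin (2024). Adversarial vulnerability due to on-manifold inseparability. arXiv:2410.06921. Journal version in *TMLR*, 2026.
- Humayun, Balestriero, Baraniuk (2024). Deep networks always grok and here is why. arXiv:2402.15555.
- Ji, Telgarsky (2018). Risk and parameter convergence of logistic regression. arXiv:1803.07300.
- Kale, Manupriya, Marion, Bach, Raj (2026). Exponential convergence of (stochastic) gradient descent for separable logistic regression. arXiv:2602.18946.
- Lyu, Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.
- Melamed, Yehudai, Vardi (2023). Adversarial examples exist in two-layer ReLU networks for low dimensional linear subspaces. *NeurIPS*.
- Nacson, Lee, Gunasekar, Savarese, Srebro, Soudry (2019). Convergence of gradient descent on separable data. *AISTATS*.
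- Nagarajan, Andreassen, Neyshabur (2021). Understanding the failure modes of out-of-distribution generalization. *ICLR*.
- Novikoff (1962). On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*.
- Prékopa (1973). On logarithmic concave measures and functions. *Acta Sci. Math.*
- Rabinovich, Weiss (2026). Neural networks trained with gradient descent provably learn brittle classifiers on natural image datasets. arXiv:2612.22210.
- Soudry, Hoffer, Nacson, Gunasekar, Srebro (2018). The implicit bias of gradient descent on separable data. *JMLR*.
- Szegedy et al. (2013). Intriguing properties of neural networks. arXiv:1312.6199.
- Tsipras, Santurkar, Engstrom, Turner, Madry (2019). Robustness may be at odds with accuracy. *ICLR*.
- Wu, Braverman, Lee (2023). Implicit bias of gradient descent for logistic regression at the edge of stability. *NeurIPS*.
- Wu, Bartlett, Telgarsky, Yu (2024). Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. *COLT*.

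## A Proofs

In Sections A.1–A.5 we assume $\gamma\le1$. Then $\|z\|\le2K$ and $\beta\asymp1$.

### A.1 Reparametrization

**Lemma A.1.** *The schemes of Section 3.3 satisfy (D).*

*Proof.* Logistic regression is the case $N=1$. For layer $j$, put $p=(W_N\cdots W_{j+1})^\top$ and $Q=W_{j-1}\cdots W_1$. Then $\theta=Q^\top W_j^\top p$, and the layer gradient is $p(Q\nabla L)^\top$. The update is exactly
$$\theta'=\theta-P\nabla L(\theta),\qquad P=\alpha\|p\|^2Q^\top Q,\qquad 0\preceq P\preceq\beta^{-1}\mathrm{Id}.$$
It moves $\theta$ by at most $\|\nabla L\|/\beta$ and at most doubles the gradient norm. Over $N$ layers this gives the displacement bound in (D).

By smoothness, the update reduces the loss by at least $\frac12\nabla L^\top P\nabla L\ge\frac\beta2\|\theta'-\theta\|^2$. Let $\Delta$ be the total reduction in one iteration. Each displacement is then at most $\sqrt{2\Delta/\beta}$. One update has $P\succeq(c_0/\beta)\mathrm{Id}$, so the gradient just before it has norm at most $\sqrt{2\beta\Delta/c_0}$. By smoothness again, the gradient at the start of the iteration has norm at most $(N+c_0^{-1/2})\sqrt{2\beta\Delta}$. This is the descent bound in (D). ∎

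### A.2 Confinement and Hessian

Define
$$L_\perp(b)=L(0,b),\quad G_\perp(b)=G(0,b),\quad \Phi(b)=\min_aL(a,b),\quad D(b)=h(b)_-,\quad B(b)=1+R\|b\|.$$
We use the elementary bounds $\sigma(-s)\le\ell(s)\le2(1+s_-)\sigma(-s)$. The first says that $\ln\ell$ is 1-Lipschitz. Hence $\ln L$ is $C$-Lipschitz, and $\ln L_\perp$ and $\ln\Phi$ are $R$-Lipschitz. The second gives
$$L_\perp\le2(1+D)G_\perp.\tag{2}$$

By (A1), $\mathbb P(a\cdot u\le0\mid v)\ge K^{-2}$. On this event, convexity gives $\ell(\theta\cdot z)\ge\ell(b\cdot v)+(a\cdot u)_-\sigma(-b\cdot v)$. Therefore
$$L\ge K^{-2}L_\perp,\qquad G\ge K^{-2}G_\perp,\qquad L\ge K^{-1}\|a\|G_\perp.\tag{3}$$
Also $K^{-2}\mathrm{Id}\preceq\mathbb E[uu^\top\mid v]\preceq K^2\mathrm{Id}$. Thus $L(\cdot,b)$ is coercive and strictly convex, and $a(b)$ is well defined.

Apply (A3) with $s=D/(R\|b\|)$ when $D>0$, and then with $s=1/B$. This gives
$$D\le CBL_\perp^{1/g},\qquad Z\ge\frac{e^{-h-1}}{KB^g},\qquad G_\perp\ge\frac{\sigma(-h-1)}{KB^g}.\tag{4}$$
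Finally, $-\nabla_bL/G\in\mathcal V$, so
$$\gamma G\le\|\nabla_bL\|\le RG.\tag{5}$$

**Lemma A.2 (Confinement).** *If $\kappa\ge C$, then $\|a_t\|\le C$ and $D(b_t)\le C$ for all $t$.*

*Proof.* Write $D_t=D(b_t)$, $B_t=B(b_t)$, $n_t=\|\nabla L(\theta_t)\|/L_t$ and $\psi_t=\ln(L_0/L_t)$. Let $\Delta$ denote a forward difference. By (D), $L_0\asymp1$, $\|\Delta\theta_t\|\le C$, $0\le\Delta\psi_t\le C$, and
$$\Delta\psi_t\ge\frac{L_t-L_{t+1}}{L_t}\ge\frac{L_tn_t^2}K\ge\frac{n_t\|\Delta\theta_t\|}{K^2}.\tag{6}$$
Let $V_t=\ln(L_t/L_\perp(b_t))$, so that $V_0\le K^2$. We prove by induction that $V_t\le K^2+1$. Suppose this holds up to time $t$.

For $j\le t$, inequalities (2), (3) and (5) give $n_j\ge c\gamma/(1+D_j)$. Inequalities (3) and (4) give $D_j\le CB_je^{-\psi_j/g}$. By (6) and $R\le K\gamma$,
$$B_{j+1}\le B_j+C\big(1+B_je^{-\psi_j/g}\big)\Delta\psi_j.$$
The increments of $\psi$ are bounded, so $\sum_je^{-\psi_j/g}\Delta\psi_j\le C\int_0^\infty e^{-s/g}ds\le C$. Iterating the recursion gives $B_t\le C(1+\psi_t)$. Hence
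$$D_t\le C(1+\psi_t)e^{-\psi_t/g}\le C,\qquad \|a_t\|\le KL_t/G_\perp(b_t)\le C.$$
These constants do not depend on $t$ or $\gamma$.

By (6),
$$\Delta V_t\le-\Delta\psi_t+R\|\Delta\theta_t\|\le(R-n_t/K^2)\|\Delta\theta_t\|.$$
If $V_t\le K^2$, then $V_{t+1}\le K^2+C\gamma\le K^2+1$ for small $\gamma$. Otherwise $V_t>1$, and convexity in $a$ gives
$$\|a_t\|\,\|\nabla_aL(\theta_t)\|\ge L_t-L_\perp(b_t)\ge L_t/2.$$
Then $n_t\ge c\ge K^2R$ for small $\gamma$, so $\Delta V_t\le0$. This closes the induction. ∎

**Lemma A.3 (Relative smoothness and strong convexity).** *If $\|a\|\le C$ and $D(b)\le C$, then $\|a(b)\|\le C$ and*
$$L\asymp G\asymp Z(b),\qquad cZ(b)\,\mathrm{Id}\preceq\nabla_a^2L\preceq CZ(b)\,\mathrm{Id}.$$

*Proof.* The bound on $a(b)$ follows from $\Phi\le L_\perp$, (2) and (3). Since $|a\cdot u|\le C$ and $\theta\cdot z\ge-C$, each of $\ell$, $-\ell'$ and $\ell''$, evaluated at $\theta\cdot z$, is $\asymp e^{-b\cdot v}$. Take expectations, using the bounds on $\mathbb E[uu^\top\mid v]$ for the Hessian. ∎

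### A.3 Progressive Bound

*Proof of Theorem 4.1.* Let $U_t=\ln(L_t/\Phi(b_t))$. By Lemmas A.2 and A.3 and by (5), we have $0\le U_t\le C$ and
$$U_t\asymp\|a_t-a(b_t)\|^2\asymp\frac{\|\nabla_aL(\theta_t)\|^2}{L_t^2},\qquad n_t^2\asymp\gamma^2+U_t.\tag{7}$$
By (6), (D) and Young's inequality,
$$U_{t+1}-U_t\le-\frac{L_tn_t^2}K+KRL_tn_t\le L_t\Big(-\frac{n_t^2}{2K}+\frac{K^3R^2}2\Big)\le L_t(-cU_t+C\gamma^2).$$
Decrease $c$ so that $cL_0\le1$. Iterating gives
$$U_t\le C\gamma^2+C\exp\Big(-c\sum_{j<t}L_j\Big).$$
For $j\le\sqrt\kappa$, the steps are bounded, so $R\|b_j\|\le C$ and $L_j\ge\Phi(b_j)\ge L^\circ e^{-C}\ge c$. Here $L^\circ\ge K^{-2}\ln2$ by (3). Since $e^{-c\sqrt\kappa}\le C\gamma^2$, we obtain
$$U_t\le C(\gamma^2+e^{-ct})\quad\text{for all }t.\tag{8}$$
With (7), this proves the second assertion.

Convexity and (D) give $L_t-L_{t+1}\asymp\|\nabla L(\theta_t)\|^2$, and bounded steps give $L_{t+1}\asymp L_t$. Hence $1/L_{t+1}-1/L_t\asymp n_t^2$. The first assertion now follows from (7) and (8). ∎

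### A.4 Convergence Theorems

Summing Theorem 4.1 gives $L_t\asymp(1+t/\kappa)^{-1}$. By (7) and (8), $\|\Delta\theta_t\|\le KL_tn_t\le C(\gamma L_t+e^{-ct})$. Summing this gives
$$\gamma\|\theta_t\|\le C\big(\gamma+\ln(1+t/\kappa)\big).\tag{9}$$
Let $t_0=\lceil\sqrt\kappa\rceil$. For $t\le t_0$, (9) gives $|\ln(\Phi(b_t)/L^\circ)|\le R\|b_t\|\le C\gamma$. By (8),
$$L^\circ-C\gamma\le L_t\le L^\circ+C(\gamma+e^{-ct})\qquad(t\le t_0).\tag{10}$$
The upper bound extends to all $t$, because $L_t$ decreases. Also $|1/L_{t_0}-1/L^\circ|\le C\gamma$. Summing Theorem 4.1 from $t_0$ gives
$$ct/\kappa-C\gamma\le\frac1{L_t}-\frac1{L^\circ}\le Ct/\kappa+C\gamma\qquad(t\ge t_0).\tag{11}$$
By (10), the upper bound in (11) also holds for $t<t_0$.

*Proof of Theorem 4.2.* **Part 1.** The upper bound is (9). For $t\ge C\sqrt\kappa$, (11) gives
$$R\|b_t\|\ge\ln\frac{L^\circ}{\Phi(b_t)}\ge\ln\frac{L^\circ}{L_t}\ge\ln(1+ct/\kappa)\ge c\ln(1+t/\kappa).$$

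**Part 2.** The map $b\mapsto\nabla_aL(a,b)$ is $KR$-Lipschitz, and $\nabla_aL(a(b),b)=0$. Lemma A.3 at $b=0$ gives $\|a(b_t)-a^\circ\|\le CR\|b_t\|$. Now apply (9) and Theorem 4.1.

**Part 3.** Put $X=a^\infty\cdot u$. We have $1\ge\mathbb Ee^{-X}\ge\mathbb EX_-\ge\|a^\infty\|/K$, so $\|a^\infty\|\le K$. Stationarity says $\mathbb Eue^{-X}=0$. Thus $\mathbb Eu=\mathbb Eu(1-e^{-X})$, which gives $\|a^\infty\|\ge c$. Using stationarity again,
$$-a^\infty\cdot\nabla_aL(a^\infty,0)=\mathbb E\big[Xe^{-X}(\sigma(X)-\tfrac12)\big]\ge c\,\mathbb EX^2\ge c.$$
The gradient $\nabla_aL(\cdot,0)$ is Lipschitz and vanishes at $a^\circ$, so $\|a^\infty-a^\circ\|\ge c$.

By independence, $\mathbb Eue^{-X-b\cdot v}=0$. Since $0\le e^{-s}-\sigma(-s)\le e^{-2s}$,
$$\|\nabla_aL(a^\infty,b)\|\le C\,\mathbb Ee^{-2b\cdot v}\le Ce^{-h(b)}Z(b).$$
Lemma A.3, (4) and (9) now give
$$\|a(b_t)-a^\infty\|\le Ce^{-h(b_t)}\le CB_t^gL_t\le C\,\frac{\ln^g(2+t/\kappa)}{1+t/\kappa}.$$
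Add the bound of Theorem 4.1, whose term $e^{-ct}$ is at most $C/(1+t/\kappa)$.

Finally, $\|\nabla_aL(0,b_t)\|=\|\mathbb Eu\|G_\perp(b_t)\ge cZ(b_t)$. Lemma A.3 gives $\|a(b_t)\|\ge c$, so $\|a_t\|\ge c$ for $t\ge C$. By independence and (A1),
$$\operatorname{ess\,inf}\theta_t\cdot z\le\gamma\|b_t\|-\|a_t\|/K.$$
Divide by $\|\theta_t\|$ and use (9). ∎

*Proof of Theorem 4.3.* The estimate on $L_t$ was proved above. The first case follows from the upper bound in (10). In the second case, $1/\delta-1/L^\circ\ge L^\circ-\delta$ exceeds a large multiple of $\gamma$. It therefore absorbs both the terms $C\gamma$ in (11) and $t_0/\kappa$, and the two sides of (11) give the two bounds on $T(\delta)$. ∎

### A.5 ReLU Networks

*Proof of Theorem 4.4.* We combine the norm growth argument of Novikoff (1962) with the homogeneity identity used by Lyu and Li (2020). Gradients are computed by backpropagation, with any fixed value in $[0,1]$ for the derivative of ReLU at zero.

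Let $W_{1,\perp}$ consist of the off-manifold columns of $W_1$, and put $P=\|W_{1,\perp}\|_{\rm op}\prod_{j\ge2}|W_j|$. The gradient in $W_{1,\perp}$ has norm at most $R\prod_{j\ge2}|W_j|$. A first-layer step therefore increases $P$ by at most $KR$.

For $j\ge2$, we have $\langle W_j,\nabla_{W_j}f\rangle=f$ and $\|\nabla_{W_j}f\|_F\le2K\prod_{i\ne j}|W_i|$. Since $s\sigma(-s)\le1/2$, a step on layer $j$ increases $|W_j|^2$ by at most
$$2\alpha\,\mathbb E[yf\sigma(-yf)]+4K^2\alpha^2\prod_{i\ne j}|W_i|^2\le\alpha(1+4K^3).$$
It therefore increases $P^2$ by at most $C=K(1+4K^3)$. By induction, $P\le K+KRt+\sqrt{Ct}$ after $t$ steps.

Now $|f(x)-f(x_\parallel,0)|\le RP$, and every predictor based on $x_\parallel$ has logistic loss at least $H$. Since $\ln\ell$ is 1-Lipschitz, the loss is at least $He^{-RP}$. Reaching $\delta$ thus requires
$$\ln(H/\delta)\le C\big(\kappa^{-1/2}+\sqrt{t/\kappa}+t/\kappa\big).$$
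For $\delta\le H/2$ and large $\kappa$, this forces $t/\kappa\ge c$. The right side is then at most $Ct/\kappa$. ∎

### A.6 High Dimension

In this section, constants may depend on the laws in (B) and on fixed auxiliary parameters, and $d$ is large. Put $S=\sum_iu_i$. We use three classical facts.

- **Chebyshev's association inequality.** Two nondecreasing functions of one real random variable have nonnegative covariance.
- **Prékopa's theorem (1973).** Marginals of log-concave functions are log-concave.
- **Cramér's theorem** (Dembo and Zeitouni, 1998, Section 2.2). For fixed $0\le\xi<k$, we have $\mathbb P(S\le-\xi d)=e^{-dJ(\xi)+o(d)}$, where $J(\xi)=\sup_\lambda(\lambda\xi-\Lambda(\lambda))$.

Since $\Lambda$ is strictly convex, $J(0)=I$ and $J'(0)=\lambda_*$.

For $\theta=(\lambda\mathbf 1_d,b)$, let $\mathbb E_\theta$ denote expectation with weight $\sigma(-\theta\cdot z)/G$. Put $m=\mathbb E_\theta u_1\in[-l,l]$ and $q=\mathbb E_\theta v\in\mathcal V$. With $\Delta_t=\eta_tG_t$, the update (1) becomes
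$$\lambda_{t+1}=\lambda_t+\Delta_tm_t,\qquad b_{t+1}=b_t+\Delta_tq_t.$$
Define $s_t=\sum_{j<t}\Delta_j$ and $r_t=s_t/\lambda_t$. For $t\ge1$ we have $b_t/s_t\in\mathcal V$, so $\gamma s_t\le\|b_t\|\le Rs_t$.

**Lemma A.4 (Gradient estimates).** *Let $\lambda\ge0$.*

*(a) $m\ge-\Lambda'(\lambda)$.*

*(b) If $0<\lambda'\le\lambda$, then $G\le\exp\big(d\Lambda(\lambda')-\lambda'h(b)/\lambda\big)$.*

*(c) If $\lambda\ge\lambda_*/2$ and $h(b)\ge-\lambda dI/(2\lambda_*)$, then*
$$G\le e^{-dI/4},\qquad m\ge-\frac Cd\Big(1+\frac{\|b\|}\lambda\Big),\qquad b\cdot q\le\gamma\|b\|+C\lambda\ln\Big(2+\frac{\|b\|}\lambda\Big).$$

*(d) For fixed $0\le\xi<k$, uniformly in $\lambda$ and $b$,*
$$(\lambda-\lambda_*)m\le J(\xi)-I-\min\{\lambda\xi,h(b)/d\}+o(1).$$

*Proof.* (a) Write $\sigma(-s)=e^{-s}\sigma(s)$ and integrate out all variables except $u_1$. The resulting weight on $u_1$ is $e^{-\lambda u_1}$ times a nondecreasing function. By association, $m$ is at least the mean under the weight $e^{-\lambda u_1}$, which is $-\Lambda'(\lambda)$.

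(b) Use $\sigma(-s)\le e^{-(\lambda'/\lambda)s}$ and $b\cdot v\ge h(b)$.

(c) Let $\phi(p)=\mathbb E\sigma(-\lambda S-p)$. This function is decreasing, and it is log-concave by Prékopa's theorem. Put $p_0=-\lambda dI/(2\lambda_*)$. Convexity gives $\Lambda(\lambda_*/2)\le-I/2$, so the argument for (b) with $\lambda'=\lambda_*/2$ gives $\phi(p_0)\le e^{-dI/4}$. Hence $G=\mathbb E\phi(b\cdot v)\le e^{-dI/4}$.

On the other hand, $\phi(-\lambda dl)\ge1/2$. By log-concavity, for $p\ge p_0$,
$$-(\ln\phi)'(p)\ge\frac{dI/4-\ln2}{\lambda dl}\ge\omega:=\frac I{8\lambda l}.$$
It follows that $L=\mathbb E\int_{b\cdot v}^\infty\phi(p)\,dp\le G/\omega$. Since $s\sigma(-s)\ge-\ell(s)$,
$$d\lambda m+b\cdot q=\mathbb E_\theta[\theta\cdot z]\ge-L/G\ge-1/\omega.$$
This gives the bound on $m$.

The function $e^{\omega p}\phi(p)$ is nonincreasing on $[p_0,\infty)$. Association and then Jensen's inequality give
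$$b\cdot q\le\frac{\mathbb E[(b\cdot v)e^{-\omega b\cdot v}]}{Z(\omega b)}\le-\frac{\ln Z(\omega b)}\omega\le h(b)+\frac{1+\ln K+g\ln(1+\omega R\|b\|)}\omega.$$
The last step is (4), which uses only (A3). Finally, $h(b)\le\gamma\|b\|$.

(d) By $\sigma(-s)\le e^{-s}$ and Jensen's inequality,
$$e^{-dI}Z(b)=\mathbb Ee^{-\lambda_*S-b\cdot v}\ge G\,\mathbb E_\theta e^{(\lambda-\lambda_*)S}\ge G\,e^{d(\lambda-\lambda_*)m}.$$
By $\sigma(s)\ge\frac12\min(1,e^s)$,
$$G\ge\mathbb P(S\le-\xi d)\,\mathbb E\sigma(\lambda\xi d-b\cdot v)\ge\tfrac12\,\mathbb P(S\le-\xi d)\,Z(b)\,e^{\min\{\lambda\xi d,\,h(b)\}}.$$
Combine the two displays and apply Cramér's theorem. ∎

Fix $\underline\lambda\in[\lambda_*/2,\lambda_*)$ and $M>0$. Let $t_1$ be the first time with $\lambda_t\ge\underline\lambda$, and let $t_2$ be the first time with $s_t>Md\lambda_t$. Either may be infinite.

**Lemma A.5 (Invariants).** *Assume (S1).*

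*(i) For $1\le t\le t_1$, we have $\lambda_t>0$ and $r_t\le C$.*

*(ii) For $t_1\le t\le t_2$, we have $\lambda_t\ge\underline\lambda$. If also $r_t\ge d^{1/4}$, then $\|b_t/s_t-v_*\|\le d^{-1/20}$.*

*(iii) For $t_1\le t<t_2$,*
$$h(b_t)\ge-R^2d^{1/4}\lambda_t,\qquad G_t\le e^{-dI/4},\qquad \frac{\Delta_t}{s_t}+\frac{\Delta_t}{\lambda_t}\le e^{o(d)}G_t\le e^{-dI/5}.$$

*Proof.* Before $t_1$, Lemma A.4(a) gives $m_t\ge-\Lambda'(\underline\lambda)>0$. Thus $\lambda_t\ge cs_t$ for $t\le t_1$. This proves (i), and also (ii) at time $t_1$.

Next, (ii) at a time $t<t_2$ implies (iii) at that time. If $r_t<d^{1/4}$, then $h(b_t)\ge-R^2s_t\ge-R^2d^{1/4}\lambda_t$. Otherwise $h(b_t)\ge s_t(\gamma^2-Rd^{-1/20})>0$. In both cases Lemma A.4(c) applies and bounds $G_t$. Moreover, $s_t\ge s_1=\eta_0/2$ and $s_t\ge\lambda_t/l\ge c$. So (S1) gives $\eta_t\le e^{o(d)}s_t$. Together with $s_t\le Md\lambda_t$, this proves (iii).

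Now assume (ii) on $[t_1,t]$ with $t<t_2$. We prove it at $t+1$. If $\lambda_t\le\lambda_*$, then $m_t\ge0$. Otherwise (iii) gives $\lambda_{t+1}\ge(1-o(1))\lambda_*$. In both cases $\lambda_{t+1}\ge\underline\lambda$.

Suppose $r_{t+1}\ge d^{1/4}$. Let $t'$ be the last time in $[t_1,t]$ with $r_{t'}\le d^{1/8}$. Let $t''\le t+1$ be the first later time with $r_{t''}\ge d^{1/4}$. On $[t',t'')$, Lemma A.4(c) gives $m_j\ge-Cd^{-3/4}$. Therefore
$$\lambda_{t'}\le\lambda_{t''}+Cd^{-3/4}s_{t''}\le Cd^{-1/4}s_{t+1},\qquad s_{t'+1}\le2d^{1/8}\lambda_{t'}\le Cd^{-1/8}s_{t+1}.$$
For $t'<j\le t$ we have $\|b_j\|/\lambda_j\ge\gamma d^{1/8}$. Lemma A.4(c) and (iii) give
$$\|b_{j+1}\|\le\|b_j\|+\Delta_j\frac{b_j\cdot q_j}{\|b_j\|}+\frac{\Delta_j^2R^2}{2\|b_j\|}\le\|b_j\|+(\gamma+Cd^{-1/9})\Delta_j.$$
Summing, and using $\|b_{t'+1}\|\le Rs_{t'+1}$, we get $\|b_{t+1}\|/s_{t+1}\le\gamma+Cd^{-1/9}$. Every $w\in\mathcal V$ satisfies $\|w-v_*\|^2\le\|w\|^2-\gamma^2$. Hence $\|b_{t+1}/s_{t+1}-v_*\|\le Cd^{-1/18}\le d^{-1/20}$. ∎

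*Proof of Theorem 4.5, part 1.* Define $\rho_t=\gamma^2r_t/d$. Then
$$\frac{b_t}{d\lambda_t}-\rho_t\hat w=\frac{r_t}d\Big(\frac{b_t}{s_t}-v_*\Big).$$
By Lemma A.5, this is $o(1)$ uniformly over $1\le t<t_2$.

Fix $\bar\rho>(\tau-I)_+/\lambda_*$ and take $M=(\bar\rho+1)/\gamma^2$. Choose $\underline\lambda$ so close to $\lambda_*$ that
$$\tau':=-\Lambda(\underline\lambda)+\underline\lambda\bar\rho>\tau.$$
Up to time $t_1$ we have $\rho_t=o(1)$. For $t_1\le t<t_2$, Lemma A.5(iii) gives $|\rho_{t+1}-\rho_t|\le e^{o(d)}G_t=o(1)$. If $\rho_t\ge\bar\rho$, then $h(b_t)/(d\lambda_t)\ge\bar\rho-o(1)$, and Lemma A.4(b) gives $G_t\le e^{-\tau'd+o(d)}$.

Thus any $T$ steps taken from levels at least $\bar\rho$ change $\rho$ by $o(1)$ in total. It follows that $\rho_t\le\bar\rho+o(1)$ for $t\le\min(T,t_2)$. A finite $t_2$ has $\rho_{t_2}>\bar\rho+1$, so $t_2>T$. Let $\bar\rho$ decrease to $(\tau-I)_+/\lambda_*$. ∎

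*Proof of Theorem 4.5, part 2.* Take $M$ as in part 1, so that $t_2>T$. The time $t_2$ does not depend on $\underline\lambda$. Fix $0<\zeta<\tau-I$, and put
$$\bar s=(\tau-I-\zeta)d/\gamma^2,\qquad Y_t=(\lambda_t-\lambda_*)^2.$$

**Step 1: $Y_t=o(d)$ whenever $t\le T$ and $s_t\le\bar s$.** The step sizes are bounded, so $\lambda_t$ and $s_t$ are bounded for $t\le t_1$. Afterwards $\Delta_t=O(e^{-dI/4})$, and
$$Y_{t+1}\le Y_t+\Delta_t\big(2(\lambda_t-\lambda_*)m_t+o(1)\big).\tag{12}$$
While $\lambda_t\le\sqrt d$, Lemma A.4(d) with $\xi=0$ and Lemma A.5(iii) give $(\lambda_t-\lambda_*)m_t\le o(1)$. By induction, $Y_t\le C+o(1)s_t=o(d)$, which in turn maintains $\lambda_t\le\sqrt d$.

**Step 2: $s_T>\bar s$.** Suppose not, and let $1\le t<T$. If $r_t<d^{1/4}$, then $s_t\le d^{3/4}$ by Step 1. Otherwise $b_t/s_t=v_*+o(1)$. In both cases $h(b_t)\le\gamma^2\bar s+o(d)$ and $\|b_t\|=O(d)$. By (4) and Cramér's theorem,
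$$G_t\ge\mathbb P(S\le0)\,G_\perp(b_t)\ge e^{-(\tau-\zeta)d-o(d)}.$$
Then (S2) gives $s_T\ge e^{\zeta d-o(d)}$, a contradiction.

**Step 3: $\lambda_T\le\lambda_*+2\zeta$.** Let $t_3$ be the first time with $s_t\ge\bar s/2$. By Steps 1 and 2, we have $t_1<t_3<T$, $Y_{t_3}=o(d)$ and $s_T-s_{t_3}\ge\bar s/2-1$. Choose $\xi\in(0,k)$ so small that
$$J(\xi)\le I+(\lambda_*+\zeta/2)\xi,\qquad (\lambda_*+\zeta)\xi\le(\tau-I-\zeta)/4.$$
Suppose $t_3\le t<T$ and $\lambda_*+\zeta\le\lambda_t\le\sqrt d$. Then $r_t\ge d^{1/4}$, so $h(b_t)\ge\gamma^2s_t/2\ge(\lambda_*+\zeta)\xi d$. Lemma A.4(d) gives $(\lambda_t-\lambda_*)m_t\le-\zeta\xi/2+o(1)$. By (12),
$$Y_{t+1}\le Y_t-\zeta\xi\Delta_t/2.$$
Since $Y_{t_3}=o(d)$ and $s_T-s_{t_3}\ge cd$, the sequence $\lambda_t$ is below $\lambda_*+\zeta$ at some time in $[t_3,T]$. Each later step moves it by $o(1)$, and $Y_t$ decreases whenever $\lambda_t\ge\lambda_*+\zeta$. Hence $\lambda_T\le\lambda_*+2\zeta$.

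Also $\lambda_T\ge\underline\lambda$. Letting $\zeta\to0$ and $\underline\lambda\to\lambda_*$ gives $\lambda_T\to\lambda_*$. Step 2 and part 1 then give $\gamma^2s_T/d=\rho_T\lambda_T\to\tau-I$. Finally, $b_T/s_T\to v_*$ by Lemma A.5(ii). ∎

*Proof of Corollary 4.6.* By Theorem 4.5(1), uniformly over $1\le t\le T$ and over the support of $z$,
$$\frac{\theta_t\cdot z-\epsilon\|\theta_t\|_1}{d\lambda_t}=\frac Sd-\epsilon+\rho_t\Big(\hat w\cdot v-\frac\epsilon{\epsilon_*}\Big)+o(1).\tag{13}$$
The coefficient of $\rho_t$ is positive. Under (S1), $\rho_t\le(\tau-I)_+/\lambda_*+o(1)$. Under (S2), $\rho_T\to(\tau-I)_+/\lambda_*$.

For part 1, take $\epsilon=0$. An error requires $S\le o(d)$, which has probability at most $e^{-Id+o(d)}$ by the Chernoff bound.

For part 2, $S/d\to\mu$ in probability. The inequality $\frac{(\tau-I)_+}{\lambda_*}(\hat w\cdot v-\epsilon/\epsilon_*)\ge\epsilon-\mu$ is equivalent to $\tau_\epsilon(v)\le\tau$, and likewise with strict inequalities. Both bounds follow from (13).

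For part 3, independence shows that the essential infimum of (13) is $-k-\epsilon+\rho_t(1-\epsilon/\epsilon_*)+o(1)$. If $\tau<E_\epsilon$, then under (S1) it is negative for all $1\le t\le T$. If $\tau>E_\epsilon$, then under (S2) it is positive at $t=T$. ∎
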